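\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\init}{s_{\mathrm{init}}}
\newcommand{\stay}{\mathsf{stay}}
\title{A Direct Proof for On-demand Value Iteration in Markov Decision Processes with Long-run Average Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Markov decision processes (MDPs) combine random and non-deterministic choice, and their performance is commonly measured by the long-run average reward.
Ashok, Chatterjee, Daca, K\v{r}et\'insk\'y and Meggendorfer approximate this quantity by a simulation-guided value iteration (VI).
Their main theorem says that, on every MDP, the algorithm stops almost surely and its answer has the required precision.
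The known proof reduces the problem to reachability and then imports two convergence theorems.
We give a direct proof in three short steps.
(1)~Inside an end component, VI converges by an elementary estimate.
(2)~The long-run average reward itself satisfies the equations iterated by the algorithm, whichever end components are collapsed, so the reduction is unnecessary.
(3)~One invariant and one use of a maximum principle give termination.
The reduction and the correctness of their second algorithm, local VI, follow as by-products.
\end{abstract}

\section{Introduction}

Systems in which a controller acts under uncertainty are usually modelled as \emph{Markov decision processes (MDPs)}~\cite{Put94}.
In each state the controller picks an action, collects a reward, and moves to a random successor.
The \emph{value} of a state is the best expected reward per step that can be sustained in the long run.

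\paragraph{Value iteration for long-run average reward}
Value iteration (VI) approaches the value in the limit, but its classical stopping criterion requires all states to have the same value.
Ashok et al.~\cite{ACD17} gave two algorithms with error guarantees on arbitrary MDPs.
\emph{Local VI} evaluates each maximal end component and then solves a reachability problem.
\emph{On-demand VI} samples runs, collapses end components as it finds them, and evaluates a component only when a run asks for it.
Their main theorem~\cite[Thm.~4]{ACD17} states that, for every MDP, precision $\varepsilon>0$ and revisit threshold $k\ge2$, on-demand VI terminates almost surely with error less than $\varepsilon$.

\paragraph{The existing proof}
The argument of~\cite{ACD17} has three layers.
First, the value is decomposed according to the maximal end component in which a run settles, and is thereby turned into a reachability probability in a quotient MDP.
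Second, convergence of VI inside a component is taken from~\cite[Chap.~8,~9]{Put94}.
Third, the rest is referred to the proof of Br\'azdil et al.~\cite[Thm.~3]{BCC14} for bounded real-time dynamic programming (BRTDP).
That proof treats MDPs without end components, shows that collapsing preserves reachability values, and then extends to general MDPs.

\paragraph{Our contribution}
We prove the theorem in full, for the same algorithm, without relying on any of these results.
\begin{itemize}
\item \emph{No reduction.}
We compare the computed bounds with one fixed function, the value of the input MDP.
An optimal memoryless strategy either uses only the actions of a given end component on its states, or it does not.
This case distinction replaces the decomposition, the reduction and the analysis of collapsing.
\item \emph{No imported convergence theorem.}
Convergence inside a component and termination of the sampling loop are both proved here.
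We cite only two textbook facts: the existence of optimal memoryless strategies and the conditional Borel--Cantelli lemma.
\item \emph{By-products.}
The same lemmas yield the other guarantees of~\cite{ACD17}, namely their Theorems~2 and~3 and Corollary~1.
\end{itemize}

\paragraph{Further related work}
Several of our ingredients have earlier sources.
Looking for the largest limiting gap among the states sampled infinitely often is the idea of~\cite{BCC14}; see~\cite{BCC25} for a corrected and extended account.
That upper bounds remain at $1$ in end components is noted in~\cite[Example~1]{BCC14} as the obstacle to convergence.
The choice between staying in a component and leaving it underlies the methods of Schweitzer~\cite{Sch84} and Ohno~\cite{Ohn88}, recently revisited in~\cite{YH26}, and is developed for stochastic games in~\cite{KMW23}.
A sampling algorithm for such games is analysed in~\cite{MW24}, again by extending a proof for reachability.
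The bounds used inside a component go back to Odoni~\cite{Odo69} and the self-loop transformation to Schweitzer~\cite{Sch71}.
Our proof that these bounds converge adapts Ishikawa's argument for averaged non-expansive maps~\cite{Ish76}; for related arguments on MDPs see~\cite{Pla77,Wal81}.

\section{Preliminaries}

\subsection{Markov decision processes}

An MDP $\M=(S,\init,\Act,\Av,\Delta,r)$ has finite sets $S$ of states and $\Act$ of actions, and an initial state $\init$.
The non-empty sets $\Av(s)$ of available actions partition $\Act$; this can always be arranged by renaming.
An action $a$ has a reward $r(a)\ge0$ and a distribution $\Delta(a,\cdot)$ on $S$, whose support consists of the \emph{successors} of $a$.
Dividing the rewards and the precision by a common constant, we assume $r(a)\le1$.
For $x\colon S\to\mathbb{R}$ we write
\[
P_ax=\sum\nolimits_{s'\in S}\Delta(a,s')\,x(s').
\]

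\paragraph{End components}
An \emph{end component (EC)} is a pair $C=(T,A)$ of non-empty sets $T\subseteq S$ and $A\subseteq\bigcup_{s\in T}\Av(s)$ such that all successors of actions in $A$ lie in $T$, and these actions make $T$ strongly connected.
Thus $C$ is itself an MDP.
The maximal ECs (\emph{MECs}) are pairwise disjoint.
A set of actions \emph{contains} $C$ if it includes $A$.

\begin{definition}[Quotient]\label{def:quo}
A \emph{quotient} of $\M$ is obtained by \emph{collapsing} each EC in a family of pairwise disjoint ECs.
To collapse $C=(T,A)$, merge $T$ into one state, delete the actions of $A$, keep the other actions of $T$, and add an action $\stay_C$.
This action leads to sinks, which have no actions and are not counted as states.
The actions inherited from $\M$ are called \emph{ordinary}.
\end{definition}

We identify functions on the states of a quotient with functions on $S$ that are constant on each collapsed EC.
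Then $P_ax$ means the same in both MDPs.

\begin{remark}\label{rem:expand}
An EC that exists after a collapse expands to an EC that existed before it.
Indeed, if it contains the merged state, put $(T,A)$ back and route paths through $T$ by actions of $A$.
In particular, collapsing an EC of a quotient, and discarding the old $\stay$ actions of its states, gives another quotient of $\M$.
\end{remark}

\paragraph{Long-run average reward}
A \emph{strategy} $\sigma$ chooses the actions $a_0,a_1,\dots$, possibly at random and depending on the history.
The \emph{value} of a state $s$ is
\[
v(s)=\sup_\sigma\,\liminf_{n\to\infty}\ \mathbb{E}^\sigma_s\Big[\frac1n\sum_{i=0}^{n-1}r(a_i)\Big].
\]

\subsection{Two classical facts}

\begin{proposition}[{\cite{Bla62}, \cite[Chap.~9]{Put94}}]\label{prop:md}
There is a memoryless deterministic strategy $\pi\colon S\to\Act$ under which, from every state $s$, the expected averages above converge to $v(s)$.
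\end{proposition}

\begin{proposition}[{L\'evy, see \cite[Sect.~12.15]{Wil91}}]\label{prop:levy}
Let $(\mathcal{F}_n)$ be a filtration and $B_n\in\mathcal{F}_n$.
Almost surely, if $\sum_n\mathbb{P}(B_{n+1}\mid\mathcal{F}_n)=\infty$, then infinitely many $B_n$ occur.
\end{proposition}

The first fact is already part of the definition of the value in~\cite{ACD17}.

\section{Value Iteration Solutions}

This section presents the algorithms and the statements.
Complete proofs are in the appendix.

\subsection{Value iteration in an end component}

Let $C=(T,A)$ be an EC.
Following~\cite[Sect.~3.1]{ACD17}, periodicity is removed by giving every action a self-loop, of probability $1-\tau$ for an arbitrary fixed $\tau\in(0,1)$.
VI then computes $t_0=0$ and $t_{n+1}=Ft_n$ on $T$, where
\[
(Fx)(s)=(1-\tau)\,x(s)+\max_{a\in A\cap\Av(s)}\big(r(a)+\tau P_ax\big).
\]
Let $d_n=t_{n+1}-t_n$, $\lambda_n=\min d_n$ and $\mu_n=\max d_n$.
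Intuitively, the self-loops prevent $d_n(s)$ from rising abruptly.
A lasting difference between $\mu_n$ and $\lambda_n$ would therefore drive two entries of $t_n$ apart, which strong connectivity forbids.

\begin{lemma}\label{lem:vi}
The intervals $[\lambda_n,\mu_n]\subseteq[0,1]$ are nested and shrink to a single point $g(C)$.
This point is the value of every state in the MDP $C$.
\end{lemma}

Nothing else about this iteration is used below.
Hence the self-loops may be omitted in any EC where VI converges without them.

\subsection{Local value iteration}

We give a value to each action of a quotient by setting
\[
v(a)=P_av\quad\text{for ordinary $a$},\qquad v(\stay_C)=g(C).
\]
These numbers are defined in $\M$, so they do not change when further ECs are collapsed.
The next lemma is the only link we need between $\M$ and its quotients.

\begin{lemma}[Stay or leave]\label{lem:bellman}
The function $v$ is constant on every EC of $\M$.
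In every state $s$ of every quotient, $v(s)$ is the maximum of $v(a)$ over the actions $a$ available in $s$.
\end{lemma}

\begin{example}
The collapsed ECs need not be maximal.
Let $s$ have a self-loop with reward $\frac14$ and an action $b$ with reward $0$ to a state whose only action returns to $s$ with reward $1$.
If only the self-loop is collapsed, then $v(\stay)=\frac14$ and $v(s)=v(b)=\frac12$.
\end{example}

We also use the standard maximum principle in the following form.

\begin{lemma}[Maximum principle]\label{lem:max}
In a quotient, let $R$ be a set of states, and let $B$ be a set of ordinary actions that contains no EC and has all its successors in $R$.
Let $x\colon R\to\mathbb{R}$ and $c\in\mathbb{R}$.
If every $s\in R$ with $x(s)>c$ has an action $a\in B$ with $x(s)\le P_ax$, then $x\le c$ on $R$.
\end{lemma}

Local VI~\cite[Alg.~2]{ACD17} first computes, for every MEC $C$, a number $f(C)\in[0,1]$ with $|f(C)-g(C)|<\varepsilon/2$.
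It collapses all MECs and lets $\stay_C$ lead to the sink $s_+$ with probability $f(C)$, and to $s_-$ otherwise.
Write $p_f(s)$ for the maximal probability of reaching $s_+$ from $s$.
The algorithm returns an approximation of $p_f(\init)$ with error less than $\varepsilon/2$.

\begin{theorem}\label{thm:local}
For every function $f$ from the MECs to $[0,1]$ and every state $s$,
\[
\min_C\big(f(C)-g(C)\big)\ \le\ p_f(s)-v(s)\ \le\ \max_C\big(f(C)-g(C)\big).
\]
Moreover, local VI terminates and its error is less than $\varepsilon$.
\end{theorem}

The case $f=g$ is~\cite[Thm.~2]{ACD17}, the cases $f\le g$ and $f\ge g$ give~\cite[Cor.~1]{ACD17}, and the last sentence is~\cite[Thm.~3]{ACD17}.
Our proof of the main theorem does not use Theorem~\ref{thm:local}.

\subsection{On-demand value iteration}

On-demand VI maintains a quotient, initially $\M$ itself, and an interval $[l(a),u(a)]$ for each of its actions.
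An action is \emph{greedy} if it maximizes $u$ among the actions of its state.
At every moment,
\[
u(s)=\max\{u(a)\mid a\text{ greedy in }s\},\qquad
l(s)=\max\{l(a)\mid a\text{ greedy in }s\}.
\]
We call $u-l$ the \emph{gap}.
An action $a=\stay_C$ leads to the sinks $s_+$, $s_?$ and $s_-$ with probabilities $l(a)$, $u(a)-l(a)$ and $1-u(a)$, respectively.

\begin{algorithm}[t]
\caption{On-demand VI of Ashok et al.~\cite[Alg.~3]{ACD17}}\label{alg:odv}
\begin{algorithmic}[1]
\Require MDP $\M$, precision $\varepsilon>0$, threshold $k\ge2$
\State Every action, including each $\stay$ action added later, starts with $[l,u]=[0,1]$.
\Repeat
  \State Sample a run from $\init$, choosing uniformly among greedy actions.
  \State End it in a sink, or \emph{cut} it when a state appears for the $k$-th time.
  \If{the run reached $s_?$ by $\stay_C$} \Comment{Refinement}
    \State Continue VI in $C$ until $\mu_n-\lambda_n$ is at most half the gap of $\stay_C$.
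    \State $l(\stay_C)\gets\lambda_n$; \ $u(\stay_C)\gets\mu_n$
  \ElsIf{the run was cut} \Comment{Collapse}
    \State Collapse the MECs of the explored part of the quotient.
  \EndIf
  \For{each remaining ordinary action $a$ of the run, last to first}
    \State $u(a)\gets P_au$; \ $l(a)\gets P_al$ \Comment{Backup}
  \EndFor
\Until{$u(\init)-l(\init)<2\varepsilon$}
\State \Return $\frac12\big(u(\init)+l(\init)\big)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:odv} restates the method in our notation.
The explored part may be any part of the quotient that includes the states visited so far and their actions.
As in~\cite[Def.~5]{ACD17}, a collapsed state has exactly one $\stay$ action.
We omit its backup, which would only reproduce its interval.

\begin{lemma}\label{lem:inv}
Throughout every execution of Algorithm~\ref{alg:odv}:
\begin{enumerate}
\item[(a)] $0\le l\le v\le u\le1$ on all actions and states of the current quotient;
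\item[(b)] $u(a)=1$ for every action $a$ in an EC of the current quotient;
\item[(c)] no $u(a)$ ever increases.
\end{enumerate}
\end{lemma}

\begin{example}\label{ex:lower}
Part~(c) has no analogue for lower bounds.
Let $s$ have actions $a$ and $b$ with intervals $[\frac12,1]$ and $[0,1]$.
If a backup lowers $u(a)$, then $a$ is no longer greedy and $l(s)$ drops from $\frac12$ to $0$.
Later backups pass this drop on to actions leading to $s$.
\end{example}

Part~(a) gives correctness.
By part~(b), the actions of an EC are always greedy, so an EC that is entered again and again eventually traps a run and is collapsed.
The actions played forever therefore contain no EC, and the maximum principle closes the gap.

\begin{theorem}[{\cite[Thm.~4]{ACD17}}]\label{thm:main}
Let $\M$ be any MDP, $\varepsilon>0$ and $k\ge2$.
Then Algorithm~\ref{alg:odv} stops with probability $1$, and every number $w$ it can return satisfies $|w-v(\init)|<\varepsilon$.
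\end{theorem}

\section{Comparison with the existing proof}

The proof printed in~\cite[App.~C]{ACD17} is brief because it defers to other results, so we compare with the whole chain.
\begin{itemize}
\item \emph{Correctness.}
The existing chain uses the decomposition formula~\cite[Eq.~(1)]{ACD17}, a correspondence between strategies of an MDP and of its quotient~\cite[App.~A]{ACD17}, and the preservation of reachability values under collapsing~\cite[Lemma~2]{BCC14}.
Lemma~\ref{lem:bellman} replaces all three.
The proof of Theorem~\ref{thm:main} never considers a strategy or a reachability value of a quotient.
\item \emph{Convergence in a component.}
Lemma~\ref{lem:vi} replaces the convergence theory cited from~\cite{Put94}.
It needs neither a solution of the gain--bias equations nor a convergence theorem for aperiodic Markov chains.
\item \emph{Termination.}
We keep the maximal-gap idea of~\cite{BCC14}, but use it once, on the actual algorithm.
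That algorithm differs from the one in~\cite{BCC14}: its $\stay$ transitions change over time, it cuts runs at a fixed number of revisits, and its lower bounds are not monotone (Example~\ref{ex:lower}).
With Lemma~\ref{lem:inv}, one argument covers all three features.
\end{itemize}

\section{Conclusion}

On-demand VI can be verified without passing through reachability.
Its bounds are sound because the value satisfies the same one-step equations in every quotient.
They meet because no end component survives among the actions played forever.
The proof gives no bound on the expected number of sampled runs, and it would be interesting to obtain one that allows for the non-monotone lower bounds.

\begin{thebibliography}{KMW23}

\bibitem[ACD$^+$17]{ACD17}
P.~Ashok, K.~Chatterjee, P.~Daca, J.~K\v{r}et\'insk\'y, T.~Meggendorfer.
Value iteration for long-run average reward in Markov decision processes.
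In \emph{CAV}, LNCS 10426, 201--221, 2017. Full version: arXiv:1705.02326.

\bibitem[BCC$^+$14]{BCC14}
T.~Br\'azdil, K.~Chatterjee, M.~Chmel\'ik, V.~Forejt, J.~K\v{r}et\'insk\'y, M.~Kwiatkowska, D.~Parker, M.~Ujma.
Verification of Markov decision processes using learning algorithms.
In \emph{ATVA}, LNCS 8837, 98--114, 2014. Full version: arXiv:1402.2967.

\bibitem[BCC$^+$25]{BCC25}
T.~Br\'azdil, K.~Chatterjee, M.~Chmel\'ik, V.~Forejt, J.~K\v{r}et\'insk\'y, M.~Kwiatkowska, T.~Meggendorfer, D.~Parker, M.~Ujma.
Learning algorithms for verification of Markov decision processes.
\emph{TheoretiCS}, article 10, 2025. arXiv:2403.09184.

\bibitem[Bla62]{Bla62}
D.~Blackwell.
Discrete dynamic programming.
\emph{Ann. Math. Statist.} 33, 719--726, 1962.

\bibitem[Ish76]{Ish76}
S.~Ishikawa.
Fixed points and iteration of a nonexpansive mapping in a Banach space.
\emph{Proc. Amer. Math. Soc.} 59, 65--71, 1976.

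\bibitem[KMW23]{KMW23}
J.~K\v{r}et\'insk\'y, T.~Meggendorfer, M.~Weininger.
Stopping criteria for value iteration on stochastic games with quantitative objectives.
In \emph{LICS}, 2023. arXiv:2304.09930.

\bibitem[MW24]{MW24}
T.~Meggendorfer, M.~Weininger.
Playing games with your PET: Extending the Partial Exploration Tool to stochastic games.
In \emph{CAV}, 2024. arXiv:2405.03885.

\bibitem[Odo69]{Odo69}
A.~R. Odoni.
On finding the maximal gain for Markov decision processes.
\emph{Oper. Res.} 17, 857--860, 1969.

\bibitem[Ohn88]{Ohn88}
K.~Ohno.
A value iteration method for undiscounted multichain Markov decision processes.
\emph{Z. Oper. Res.} 32, 1988.

\bibitem[Pla77]{Pla77}
L.~Platzman.
Improved conditions for convergence in undiscounted Markov renewal programming.
\emph{Oper. Res.} 25, 1977.

\bibitem[Put94]{Put94}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
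Wiley, 1994.

\bibitem[Sch71]{Sch71}
P.~J. Schweitzer.
Iterative solution of the functional equations of undiscounted Markov renewal programming.
\emph{J. Math. Anal. Appl.} 34, 495--501, 1971.

\bibitem[Sch84]{Sch84}
P.~J. Schweitzer.
A value-iteration scheme for undiscounted multichain Markov renewal programs.
\emph{Z. Oper. Res.} 28, 1984.

\bibitem[Wal81]{Wal81}
J.~van der Wal.
\emph{Stochastic Dynamic Programming}.
Mathematical Centre Tracts 139, Amsterdam, 1981.

\bibitem[Wil91]{Wil91}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem[YH26]{YH26}
H.~Yu, I.~Heidt.
Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach.
arXiv:2610.10326, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:vi}}

\emph{The intervals contain the values.}
With $h=\tau t_n$ we have
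\begin{equation}\label{eq:incr}
d_n(s)=\max_{a\in A\cap\Av(s)}\big(r(a)+P_ah-h(s)\big).
\end{equation}
Adding $P_ah-h(s)$ to the reward of each action $a\in A\cap\Av(s)$ changes the long-run average of no strategy, because the added terms telescope in expectation.
The new rewards are at most $\mu_n$, and every state has an action whose new reward is at least $\lambda_n$.
So all values of $C$ lie in $[\lambda_n,\mu_n]$.

\smallskip\noindent
\emph{They are nested.}
For all $x$, $y$ and $s$,
\begin{equation}\label{eq:lazy}
(Fx-Fy)(s)\ \le\ (1-\tau)(x-y)(s)+\tau\max(x-y)\ \le\ \max(x-y).
\end{equation}
Exchanging $x$ and $y$ gives the reverse inequalities with $\min$.
Hence $\mu_n$ decreases to a limit $\mu$ and $\lambda_n$ increases to a limit $\lambda$.
Also $0\le d_0\le1$ by~\eqref{eq:incr}.

\smallskip\noindent
\emph{They shrink to a point.}
Fix $m$ and $n$, and pick $s$ with $d_{n+m}(s)=\mu_{n+m}\ge\mu$.
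For $j\ge n$, \eqref{eq:lazy} gives $\mu_n-d_{j+1}(s)\ge(1-\tau)(\mu_n-d_j(s))$.
Going backwards from $n+m$, we obtain $\mu_n-d_j(s)\le(1-\tau)^{-m}(\mu_n-\mu)$ for $n\le j<n+m$.
Therefore
\[
\max t_m\ \ge\ (F^nt_m-F^nt_0)(s)\ =\sum_{j=n}^{n+m-1}d_j(s)\ \ge\ m\Big(\mu_n-\frac{\mu_n-\mu}{(1-\tau)^m}\Big),
\]
where the first inequality is~\eqref{eq:lazy} applied $n$ times.
Letting $n\to\infty$ yields $\max t_m\ge m\mu$.
Symmetrically, $\min t_m\le m\lambda$.

Now let $x=t_m-\min t_m\ge0$, and let $p$ be the least positive transition probability.
If $s'$ is a successor of $a\in A\cap\Av(s)$, then~\eqref{eq:incr} with $d_m\le1$ and $r\ge0$ gives
\[
p\,x(s')\le P_ax\le x(s)+1/\tau .
\]
Every state of $T$ is reached in fewer than $|T|$ such steps from a zero of $x$.
So $\max x$ is bounded independently of $m$.
Since $\max x\ge m(\mu-\lambda)$, we get $\mu=\lambda$.
\qed

\section{Proof of Lemma~\ref{lem:bellman}}

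Take $\pi$ from Proposition~\ref{prop:md}.
Playing $a\in\Av(s)$ and then following $\pi$ earns the long-run average $P_av$.
Hence
\begin{equation}\label{eq:super}
P_av\le v(s),\qquad\text{with equality for }a=\pi(s).
\end{equation}
Let $C=(T,A)$ be an EC.
If $s$ minimizes $v$ on $T$, then by~\eqref{eq:super} so do all its successors under actions of $A$.
By strong connectivity, $v$ is constant on $T$.

For a state that is not collapsed, the claimed equation is~\eqref{eq:super}.
Suppose $C$ is collapsed.
No action of the merged state has a value above that of $T$, by~\eqref{eq:super} and because strategies of $C$ can be played in $\M$.
If $\pi(s)\notin A$ for some $s\in T$, then $\pi(s)$ is available in the merged state and attains its value.
Otherwise $\pi$ is a strategy of $C$, so $\stay_C$ attains it.
\qed

\section{Proof of Lemma~\ref{lem:max}}

Suppose $\max x>c$, and let $Z\subseteq R$ be the set where the maximum is attained.
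For each $s\in Z$ choose an action $a\in B$ of $s$ with $x(s)\le P_ax$.
All its successors must lie in $Z$.
A bottom strongly connected component of the resulting graph on $Z$, with the chosen actions, is an EC contained in $B$, a contradiction.
\qed

\section{Proof of Theorem~\ref{thm:local}}

The quotient by all MECs has no EC.
Otherwise Remark~\ref{rem:expand} would give an EC of $\M$ with an action that lies in no MEC.
So Lemma~\ref{lem:max} applies to all states and all ordinary actions.

Put $p_f(a)=P_ap_f$ for ordinary $a$, and $p_f(\stay_C)=f(C)$.
Conditioning on the first step gives the equations $p_f(s)=\max_ap_f(a)$.
Let $x=p_f-v$ and $c=\max_C(f(C)-g(C))$.
If $a$ attains $p_f(s)$, then $x(s)\le p_f(a)-v(a)$ by Lemma~\ref{lem:bellman}.
The right-hand side is at most $c$ for a $\stay$ action and equals $P_ax$ otherwise.
Hence $x\le c$.
Exchanging the roles of $p_f$ and $v$ gives the lower bound.

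The error of local VI is thus less than $\varepsilon/2+\varepsilon/2$.
Its first phase terminates by Lemma~\ref{lem:vi}.
For the second phase, iterate the equations of $p_f$ from the constants $0$ and $1$, as in~\cite{BCC14}.
The two sequences are monotone, enclose $p_f$, and converge to solutions of the equations.
The argument above, applied to these two solutions with $c=0$, shows that they coincide.
\qed

\section{Proof of Lemma~\ref{lem:inv}}

We use induction over the operations of the algorithm.

(a) By Lemma~\ref{lem:bellman}, the claim for actions implies the claim for states.
It holds for the initial interval $[0,1]$.
Refinements preserve it by Lemma~\ref{lem:vi}, and backups preserve it because $P_al\le P_av\le P_au$.
A collapse changes neither the interval nor the value of a remaining action.

(b) If $a$ lies in an EC, each successor of $a$ has an action in that EC and so has $u=1$.
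A backup therefore keeps $u(a)=1$.
By Remark~\ref{rem:expand}, an action that lies in an EC after a collapse already lay in one before.

(c) Refinements do not increase $u$, by Lemma~\ref{lem:vi}.
A collapse does not change $u$ as a function on $S$: the merged states had $u=1$ by~(b), and the new $\stay$ action has $u=1$ too.
So when $a$ is backed up, $u$ has never increased on $S$.
Hence $P_au$ is at most the number assigned to $u(a)$ at its previous backup, or at most the initial $1$ if there was none.
\qed

\section{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:inv}(a), a returned number is the midpoint of an interval of length less than $2\varepsilon$ that contains $v(\init)$.
It remains to prove termination.

Each pass through the main loop is finite.
Indeed, a run has at most $k|S|$ steps, and a refinement is requested only for a positive gap, so it ends by Lemma~\ref{lem:vi}.
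Every collapse deletes an ordinary action, so an infinite execution has a final quotient $Q$.
Call an action of $Q$ \emph{recurrent} if it is played infinitely often, and a state recurrent if it has such an action.
The initial state is recurrent.

Outside a null set, every infinite execution has the following three properties.
In each case we apply Proposition~\ref{prop:levy} separately to the finitely many candidates for $Q$ and for the action, successor or EC concerned.
\begin{enumerate}
\item[(i)] \emph{Successors of recurrent ordinary actions are recurrent.}
Such a successor is drawn infinitely often.
As $k\ge2$, a run plays an action on its first visit to a state.
\item[(ii)] \emph{The gap of a recurrent $\stay$ action tends to $0$.}
The gap never increases.
If it had a positive limit, the action would lead to $s_?$ infinitely often, and the gap would be halved each time.
\item[(iii)] \emph{The recurrent actions contain no EC of $Q$.}
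Such an EC would eventually be explored, and infinitely many runs would enter it.
Its actions are greedy by Lemma~\ref{lem:inv}(b).
So each run entering it has conditional probability at least $(|\Act|+1)^{-k|S|}$ of playing only these actions until it is cut.
Infinitely many cuts would follow, and with them another collapse.
\end{enumerate}

Fix an infinite execution with these properties.
On the states and actions of $Q$ define
\[
D=\limsup\,(u-l)=\lim u-\liminf l,
\]
with limits taken along the single assignments of the execution.
The limit of $u$ exists by Lemma~\ref{lem:inv}(c).

Let $s$ be recurrent.
From some time on, the upper bounds of its non-recurrent actions are frozen.
The upper bound of a recurrent action of $s$ is at least these frozen numbers whenever it is played, and hence at all times, since it never increases.
So at every late moment some recurrent action of $s$ is greedy, and its gap is at least the gap of $s$.
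As there are finitely many actions,
\[
D(s)\le D(a)\qquad\text{for some recurrent action $a$ of $s$.}
\]
If $a$ is a $\stay$ action, then $D(a)=0$ by~(ii).
Otherwise $a$ is backed up infinitely often, so $\lim u(a)=P_a(\lim u)$ and $\liminf l(a)\ge P_a(\liminf l)$, which gives $D(a)\le P_aD$.

By~(i) and~(iii), Lemma~\ref{lem:max} applies to the recurrent states and the recurrent ordinary actions, with $x=D$ and $c=0$.
Thus $D(\init)\le0$, and the stopping test eventually succeeds.
This contradicts the choice of the execution, so infinite executions have probability $0$.
\qed

\end{document}
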